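# Clustering in a 2d Pareto front: one short proof for discrete p-median and p-center

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ mutually non-dominated points of the Euclidean plane, to be partitioned into $K\le N$ clusters, each centered at one of its own points. Dupin, Talbi and Nielsen gave a dynamic programming algorithm running in $O(N^3)$ time for the p-median objective and in $O(N^2(K+\log N))$ time for their p-center objective, the sum of the radii. We give a short, self-contained proof of their theorem that treats the two objectives together. One reassignment of the points turns any clustering into intervals, and one induction finds the centers of all intervals. With unit-cost real arithmetic and square roots, the proof gives $O(KN^2)$ time for both problems, which implies both original bounds. It also covers the min-max p-center problem.

**Keywords:** Dynamic programming; p-median problem; p-center problem; sum of radii; power diagram; Pareto front

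## 1 Introduction

A bi-objective optimization method may return many more non-dominated solutions than a person can compare. Clustering these solutions and keeping the center of each cluster gives a small representative set. Dupin, Talbi and Nielsen [1, Theorem 1] showed that, for Euclidean distances in the plane, an optimal discrete p-median or p-center clustering of such a set can be found in polynomial time.

Their dynamic program is the standard one for cutting a sequence into intervals. The work lies in showing that intervals suffice and in computing their costs. In [1] and the follow-up papers [2, 3], each task is done separately for each objective, which makes four arguments.

This note replaces them by two short ones. The point is to let a center lie, temporarily, outside its cluster. All points can then be reassigned at once, and the sum of two inequalities shows that the new clusters are intervals. The induction that computes the interval costs then shows that an outside center is never better than an inside one. The structural argument needs no exchange process and no induction on $K$, and the cost computation needs no unimodality lemma and no binary search.

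Section 2 states the problems, and Section 3 reviews earlier work and the ideas borrowed from it. Section 4 contains the two arguments, and Section 5 deduces the theorem. Section 6 compares the proof with earlier ones and gives an extension. Section 7 concludes.

## 2 Problem statement and notation

A *2d Pareto front* is a finite set $E\subset\mathbb R^2$ in which any two distinct points $y=(y^1,y^2)$ and $z=(z^1,z^2)$ satisfy

$$(y^1-z^1)(y^2-z^2)<0. \tag{1}$$

Let $N=|E|$ and $1\le K\le N$. Norms and inner products are Euclidean. For a nonempty set $P\subseteq E$ and any $c\in E$, the cost of serving $P$ from $c$ is

$$g(P,c)=\sum_{x\in P}\|x-c\|\quad\text{(median case)},\qquad g(P,c)=\max_{x\in P}\|x-c\|\quad\text{(center case)}.$$

The cost of the cluster $P$ is $f(P)=\min_{c\in P}g(P,c)$. Here the center must belong to $P$. The *p-median* and *p-center* problems of [1] are the two cases of

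$$\min\ \sum_{k=1}^K f(P_k), \tag{2}$$

where the minimum is over partitions of $E$ into $K$ nonempty sets $P_1,\dots,P_K$.

In the center case, (2) is a sum of radii. The name p-center more often refers to the *min-max* problem, in which the sum in (2) is replaced by a maximum. Both versions are discussed in [1], and we treat both.

Running times count arithmetic operations, square roots and comparisons of real numbers at unit cost, as is implicit in [1].

## 3 State-of-the-art

The results in this section are cited for comparison and credit. None is assumed in the proof.

### 3.1 The p-median problem

Geometric p-median and min-max p-center problems are NP-hard in the plane [10]. On a Pareto front, [1] proves that optimal p-median clusters are intervals by induction on $K$, with a case analysis on the positions of two centers. The later paper [2] does the case analysis for two clusters, reduces the general case to it, and allows powers of the distance. Both papers obtain $O(N^3)$ time.

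### 3.2 The p-center problems

For the sum of radii, [1] uses repeated exchanges between nested clusters. It computes each interval cost by a binary search, justified by a unimodality lemma. For the min-max problem, [3] keeps this search and replaces the exchanges by an induction on $K$. The paper [4] unifies several p-center variants and already reports $O(KN^2)$ time for the sum of radii.

The min-max problem was studied earlier by Tao, Ding, Lin and Pei [12]. Cabello [7] solves it in $O(N\log N)$ time with a greedy test of a common radius. That test does not address either of the sums in (2).

### 3.3 Ideas used in this note

The reassignment rule in Section 4.2 is that of a *power diagram* [5]. Its use to separate clusters without increasing their radii goes back to Capoyleas, Rote and Woeginger [8], who allow arbitrary centers in the plane. Nielsen and Nock [11] derive interval optimality in one dimension from the connectedness of Voronoi cells, and evaluate costs with prefix sums. The interval dynamic program goes back to Bellman [6].

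In the median case, [2, Lemma 6] observes that an optimal center can be chosen to move in the direction in which an interval is extended. It is used there to speed up the algorithm in practice, without changing the cubic bound. Section 4.3 applies this observation to both objectives and to centers outside the interval. It then uses the telescoping count of Knuth's algorithm for optimal search trees [9].

The contribution of this note is to combine these ideas into one proof for both problems.

## 4 Intermediate results

### 4.1 Indexation of the Pareto front

Number the points $x_1,\dots,x_N$ by increasing first coordinate. By (1), their second coordinates decrease. An *interval* is a set $E_{i,j}=\{x_i,\dots,x_j\}$ with $i\le j$.

**Lemma 1.** *We have*

$$\langle x_j-x_i,\ x_b-x_a\rangle>0\qquad\text{for } i<j \text{ and } a<b, \tag{3}$$

$$\max\big(\|x_l-x_i\|,\ \|x_j-x_l\|\big)\le\|x_j-x_i\|\qquad\text{for } i\le l\le j. \tag{4}$$

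**Proof.** Both vectors in (3) have coordinate signs $(+,-)$. In (4), each coordinate of $x_l$ lies between the corresponding coordinates of $x_i$ and $x_j$. □

### 4.2 Optimality properties

In the next statement, $z_k$ is not required to lie in $I_k$.

**Proposition 1.** *For every partition $P_1,\dots,P_K$ of $E$ into nonempty sets, there are a partition of $E$ into intervals $I_1,\dots,I_K$ and points $z_1,\dots,z_K\in E$ such that*

$$\sum_{k=1}^K g(I_k,z_k)\le\sum_{k=1}^K f(P_k).$$

*In the center case, the inequality also holds with maxima in place of the sums.*

**Proof.** Let $c_k\in P_k$ attain $f(P_k)$. These centers are distinct. Put $r_k=0$ in the median case and $r_k=f(P_k)$ in the center case. Reassign every $x\in E$ to a center $c_k$ minimizing

$$\|x-c_k\|^2-r_k^2, \tag{5}$$

breaking ties arbitrarily.

*The cost does not increase.* In the median case, each point goes to a nearest center. In the center case, the old center of $x$ makes (5) nonpositive, so the new one does too. Hence all points assigned to $c_k$ lie within distance $r_k$ of it.

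*The nonempty classes are intervals.* Suppose that $x$ precedes $y$, that $x$ goes to $c_k$, and that $y$ goes to $c_l$. Then

$$\|x-c_k\|^2-r_k^2\le\|x-c_l\|^2-r_l^2,\qquad \|y-c_l\|^2-r_l^2\le\|y-c_k\|^2-r_k^2 .$$

Adding and expanding gives $\langle y-x,\ c_l-c_k\rangle\ge0$. By (3), $c_l$ does not precede $c_k$. The assigned center is therefore a nondecreasing function of the point, so each nonempty class is an interval.

*Their number can be made $K$.* Discard the empty classes. While fewer than $K$ remain, some class has at least two points, because $K\le N$. Detach its last point as a singleton served from itself, and serve the rest from the same center as before. This does not increase the cost. □

### 4.3 Computing the costs for both problems

We look for the center of an interval between the centers of its two longest proper subintervals. Set $m_{i,i}=i$. For $i<j$, in order of increasing $j-i$, choose any

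$$m_{i,j}\in\operatorname*{arg\,min}_{m_{i,j-1}\,\le\, m\,\le\, m_{i+1,j}}\ g(E_{i,j},x_m). \tag{6}$$

**Proposition 2.** *The range in (6) is nonempty and contained in $[i,j]$. For all $i\le j$, the point $x_{m_{i,j}}$ minimizes $g(E_{i,j},\cdot)$ over the whole of $E$. Consequently,*

$$f(E_{i,j})=g(E_{i,j},x_{m_{i,j}})\le g(E_{i,j},z)\qquad\text{for every } z\in E. \tag{7}$$

**Proof.** Use induction on $j-i$. A singleton served from itself costs $0$, so let $i<j$, and write $a=m_{i,j-1}$ and $b=m_{i+1,j}$. If $j=i+1$, then $a=i$ and $b=j$. Otherwise, (6) for the two shorter intervals gives $a\le m_{i+1,j-1}\le b$. With the induction hypothesis, $i\le a\le b\le j$.

Let $m<a$. The center $x_a$ is at least as good as $x_m$ for $E_{i,j-1}$, by induction, and it is at least as close to $x_j$, by (4). Taking the sum or the maximum of these two inequalities shows that $x_a$ is at least as good as $x_m$ for $E_{i,j}$.

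Symmetrically, if $m>b$, then $x_b$ is at least as good as $x_m$ for $E_{i+1,j}$ and for $x_i$, hence for $E_{i,j}$. So the minimum over $E$ is attained at an index in $[a,b]$. □

**Proposition 3.** *All the indices $m_{i,j}$ and costs $f(E_{i,j})$ can be computed in $O(N^2)$ time.*

**Proof.** Each value $g(E_{i,j},x_m)$ in (6) takes constant time. In the center case it equals $\max(\|x_m-x_i\|,\|x_j-x_m\|)$, by (4). In the median case it equals $S_m(j)-S_m(i-1)$, where the prefix sums $S_m(j)=\sum_{l\le j}\|x_l-x_m\|$ are tabulated beforehand in $O(N^2)$ time.

For each of the $N-1$ values of $h=j-i\ge1$, the total number of candidates in (6) telescopes:

$$\sum_{i=1}^{N-h}\big(m_{i+1,i+h}-m_{i,i+h-1}+1\big)=m_{N-h+1,N}-m_{1,h}+N-h<2N.\qquad\square$$

## 5 Dynamic programming algorithm

Let $C_{j,k}$ be the least total cost of a partition of $\{x_1,\dots,x_j\}$ into $k$ intervals. Thus $C_{0,0}=0$, and $C_{j,0}=C_{0,k}=+\infty$ for $j,k\ge1$. Choosing the last interval gives

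$$C_{j,k}=\min_{1\le i\le j}\big(C_{i-1,k-1}+f(E_{i,j})\big)\qquad(j,k\ge1). \tag{8}$$

For the min-max problem, replace the addition in (8) by a maximum.

> **Algorithm 1: clustering a 2d Pareto front**
>
> 1. Sort $E$ by first coordinate.
> 2. Compute all interval centers and costs by (6) and (7).
> 3. For $k=1,\dots,K$ and $j=1,\dots,N$, compute $C_{j,k}$ by (8), and store a minimizing index $i$.
> 4. Start at $(j,k)=(N,K)$. While $k>0$, read the stored index $i$, output $E_{i,j}$ with center $x_{m_{i,j}}$, and move to $(i-1,k-1)$.

**Theorem 1.** *Let $E$ be a 2d Pareto front of $N$ points with the Euclidean distance, and let $1\le K\le N$. In the unit-cost model of Section 2, Algorithm 1 solves the p-median and p-center problems (2), and the min-max p-center problem, to optimality in $O(KN^2)$ time. In particular, the time is $O(N^3)$ for p-median and $O(N^2(K+\log N))$ for p-center.*

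**Proof.** Apply Proposition 1 to an optimal partition. By (7), the resulting intervals satisfy $f(I_k)\le g(I_k,z_k)$, so they also form an optimal partition. By (8), Algorithm 1 returns a best partition into $K$ intervals, which is therefore optimal among all partitions.

The four steps take $O(N\log N)$, $O(N^2)$, $O(KN^2)$ and $O(K)$ time, the second by Proposition 3. □

**Remark.** Algorithm 1 is the dynamic program of [1, Algorithm 3], with a different computation of the same cost table. The convention $C_{0,k}=0$ used there allows *at most* $K$ intervals. It gives the same optimal value, by (7) and the splitting step in the proof of Proposition 1.

## 6 Discussions

### 6.1 Relations with earlier proofs

The comparison below is with the proofs in [1, 2, 3]. Our account of [4] rests on its abstract.

| Task | Earlier argument | This note |
|---|---|---|
| Intervals suffice, median | Case analysis on two centers, with an induction on $K$ [1] or a reduction to two clusters [2] | Rule (5) with $r_k=0$, then (7) |
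| Intervals suffice, center | Repeated exchanges [1], or induction on $K$ for min-max [3] | The same, with $r_k$ the radii |
| Interval costs, median | Recurrence over triples of indices, $O(N^3)$ [1, 2] | Rule (6), $O(N^2)$ |
| Interval costs, center | Unimodality lemma and binary search, $O(N^2\log N)$ [1, 3] | The same |

The two objectives differ only in the choice of $r_k$, the accompanying check on the cost, and the formula used to evaluate $g$.

### 6.2 Importance of allowing outside centers

Deleting a point from a cluster can increase its discrete radius. The front $\{(0,2),(1,1),(2,0)\}$ has radius $\sqrt2$, and deleting its middle point leaves radius $2\sqrt2$. An argument that moves points between clusters must therefore deal with a cluster that loses its center. The exchange step in [1, Proposition 2] does not treat this case, and the monotonicity statement [3, Lemma 5] needs a restriction for discrete centers.

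The difficulty does not arise here, because $g(P,c)$ is monotone in $P$ for fixed $c$. We return from $g$ to $f$ only once the clusters are intervals, where (7) applies.

### 6.3 Weights and k-medoids

Let $g(P,c)=\sum_{x\in P}w_x\|x-c\|^\alpha$, with $w_x\ge0$ and $\alpha>0$, and assume that each term can be evaluated in constant time. The median case of the proof uses only that each term is a nondecreasing function of the distance that vanishes at $0$. It therefore applies unchanged and gives $O(KN^2)$ time. With unit weights and $\alpha=2$, this is the k-medoids problem of [2].

## 7 Conclusion and perspectives

The theorem of Dupin, Talbi and Nielsen follows from two rules shared by its two objectives: reassign the points by (5), and choose the interval centers by (6). For p-median and k-medoids on a 2d Pareto front, the resulting $O(KN^2)$ bound improves on the cubic bounds of [1, 2] when $K=o(N)$. For the p-center problems the gain is in the proof, since [4] reports the same bound for the sum of radii and [7] is faster for min-max.

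The cost table is no longer the bottleneck. A natural next question is whether recurrence (8) can be evaluated faster for the two sum objectives by an equally short argument.

## References

[1] N. Dupin, E.-G. Talbi, and F. Nielsen. Clustering in a 2d Pareto Front: p-median and p-center are solvable in polynomial time. Preprint dated December 12, 2018.

[2] N. Dupin, F. Nielsen, and E.-G. Talbi. k-medoids and p-median clustering are solvable in polynomial time for a 2d Pareto front. arXiv:1806.02098, version bearing this title.

[3] N. Dupin, F. Nielsen, and E.-G. Talbi. Planar p-center problems are solvable in polynomial time when clustering a Pareto Front. arXiv:1908.09648, 2019.

[4] N. Dupin, F. Nielsen, and E.-G. Talbi. Unified polynomial dynamic programming algorithms for p-center variants in a 2D Pareto front. *Mathematics*, 9(4):453, 2021.

[5] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16(1):78–96, 1987.

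[6] R. Bellman. A note on cluster analysis and dynamic programming. *Mathematical Biosciences*, 18(3–4):311–312, 1973.

[7] S. Cabello. Faster distance-based representative skyline and k-center along Pareto front in the plane. arXiv:2012.15381.

[8] V. Capoyleas, G. Rote, and G. Woeginger. Geometric clusterings. *Journal of Algorithms*, 12(2):341–356, 1991.

[9] D. E. Knuth. Optimum binary search trees. *Acta Informatica*, 1:14–25, 1971.

[10] N. Megiddo and K. Supowit. On the complexity of some common geometric location problems. *SIAM Journal on Computing*, 13(1):182–196, 1984.

[11] F. Nielsen and R. Nock. Optimal interval clustering: Application to Bregman clustering and statistical mixture learning. *IEEE Signal Processing Letters*, 21(10):1289–1292, 2014.

[12] Y. Tao, L. Ding, X. Lin, and J. Pei. Distance-based representative skyline. In *Proceedings of the 25th IEEE International Conference on Data Engineering (ICDE)*, 2009.
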